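# Oracle accuracy up to logarithmic rank for joint sparsity recovery from $(1+\epsilon)s$ Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multiple measurement vector problem, a matrix $X$ with at most $s$ nonzero rows out of $N$ is estimated from $Y=\Phi X+E$. Subspace methods are observed to work with far fewer than $2s$ measurements per snapshot. Their guarantees, however, assume that $X$ is nondegenerate or well conditioned, which restricts its temporal correlation. We give a deterministic polynomial-time algorithm whose guarantee needs no such assumption. Let $\Phi$ be Gaussian with at least $\max\{(1+\epsilon)s,\,C_\epsilon\log(eN/s)\}$ rows, and let $X$ and $E$ be arbitrary but independent of $\Phi$. With high probability for large $s$, the estimation error is the sum of two matrices. One has rank $O_\epsilon(\log(eN/s))$. The other has Frobenius norm at most $1+\epsilon$ times the root mean square error of least squares on the true support. No estimator can lower the order of this rank, as long as it is below $s/8$. Under explicit additional conditions on signal and noise, which cover correlated Gaussian sources, the low-rank term is absent.

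## I. Introduction

The multiple measurement vector (MMV) model collects $L$ snapshots through one matrix $\Phi\in\mathbb R^{M\times N}$:
$$Y=\Phi X+E. \tag{1}$$
The signal $X\in\mathbb R^{N\times L}$ has at most $s$ nonzero rows, indexed by $S$, and $E$ is noise. For $E=0$, Chen and Huo [2] proved that $X$ is the unique sparsest solution when
$$s<\tfrac12\big(\operatorname{spark}(\Phi)+\operatorname{rank}(Y)-1\big). \tag{2}$$
With few snapshots this requires about $2s$ measurements.

Han, Li and Lu [1] treat temporally correlated snapshots by thresholding an orthonormal basis of the iterate and feeding the discarded part back by least squares. Their experiments with Gaussian $\Phi$ succeed beyond (2). Their convergence theorem does not explain this. It uses restricted isometry constants, and also the largest condition number $\alpha$ of a solution of $\Phi X=Y$. When $\operatorname{rank}Y=L\ge2$ and $M<N$ we have $\alpha=\infty$, as is seen from $X+tuv^*$ with $u\in\ker\Phi$ and $t\to\infty$. So the question remains: what can be recovered efficiently and stably beyond (2) if nothing is assumed about the correlation?

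Earlier guarantees come from two directions. The first extends single-vector methods [3]–[5]. Its bounds for arbitrary $X$ assume coherence, restricted isometry or restricted eigenvalue conditions, which for Gaussian $\Phi$ cost at least order $s\log(N/s)$ measurements. The group Lasso needs fewer when the rows of $X$ are large enough and point in sufficiently diverse directions [6]. Message passing approaches one measurement per unknown for long blocks [7], but there the matrix has independent entries across snapshots. Predictions for model (1) with i.i.d. priors are given in [8].

The second direction uses the signal subspace [9]–[15]. For noiseless signals of rank $r$ with rows in general position, $O(s+(s/r)\log N)$ Gaussian measurements suffice [10]. At large rank one can approach $s$ measurements [11]–[13]. The noisy versions of these results need nondegenerate rows and an accurate estimate of the signal subspace. Strong correlation works against the second requirement, since it pushes singular values of $X$ below the noise.

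This paper proves a guarantee for every $X$. Let $\Phi$ have independent $N(0,1)$ entries, and put
$$\kappa=\sqrt{\frac{s}{M(M-s)}},\qquad \|B\|_{F,q}=\min_{\operatorname{rank}B'\le q}\|B-B'\|_F .$$
An oracle that knows a support of size $s$ and applies least squares has mean square error $\frac{s}{M(M-s-1)}\|E\|_F^2$, slightly more than $\kappa^2\|E\|_F^2$. Suppose that $X$ and $E$ are independent of $\Phi$ and that $\max\{(1+\epsilon)s,\,C_\epsilon\log(eN/s)\}\le M\le N$. Theorem 8 shows that, with probability at least $1-1/N-6e^{-s/C_\epsilon}$, our estimate $W$ satisfies
$$\|W-X\|_{F,q}\le(1+\epsilon)\,\kappa\,\|E\|_F,\qquad q\le C_\epsilon\log(eN/s). \tag{3}$$
The cost of not knowing the support is thus confined to $q$ temporal directions, however large $L$ is. When $s$ is proportional to $N$, this is a bounded number of directions. Nothing is assumed about the rank, the condition number or the row norms of $X$, or about the distribution of $E$. To our knowledge, no bound of this kind was known for $M<2s$, even with a large constant in place of $1+\epsilon$.

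Section III gives conditions under which (3) holds in the full Frobenius norm, and shows that the order of $q$ is optimal. The results concern Algorithm 1 below, not the algorithm of [1], and (3) is empty when $L\le q$. The constant $C_\epsilon$ is polynomial in $1/\epsilon$ and has not been optimized. It is too large to cover the problem sizes tested in [1], and we report no experiments.

## II. Ridge orthogonal subspace algorithm

### A. Notations

The columns of $\Phi$ are $\phi_i$. We write $\Phi_T$ for a column submatrix, $X_{(T)}$ for a row submatrix, $B^*$ for the transpose, $B^\dagger$ for the pseudoinverse and $\|B\|_2$ for the operator norm. Note that
$$\|B+B'\|_{F,q+q'}\le\|B\|_{F,q}+\|B'\|_{F,q'}.$$
The letters $C,c$ denote positive absolute constants that may change from line to line, and $C_\epsilon$ depends only on $\epsilon$.

Fix $0<\epsilon\le1/6$ and an integer $j$. With $C_0$ a sufficiently large absolute constant, set
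$$\Lambda=\log\frac{eN}{s},\quad \gamma=\frac1{\lceil C_0\epsilon^{-8}\rceil},\quad d=\frac{j}{\gamma^{4}},\quad q=4d,\quad \nu=\frac{\gamma^2s}{\Lambda},\quad \Theta=\frac{18s^2}{\nu}.$$
Until Section III-C we assume that
$$(1+\epsilon)s\le M\le N,\qquad \Lambda\le j\le\gamma^7M, \tag{4}$$
that $X$ and $E$ are fixed, and that $\Phi$ has independent $N(0,1)$ entries. Random $X$ and $E$ independent of $\Phi$ are covered by conditioning.

### B. Algorithm framework

Define $Q=\operatorname{orth}_d(R)$ as follows. If $\operatorname{rank}R\le d$, then $Q$ is an orthonormal basis of the range of $R$. Otherwise
$$Q=R(R^*R+\mu I)^{-1/2},$$
where $\mu>0$ is determined by $\|Q\|_F^2=d$. In both cases $\|Q\|_2\le1$ and $\|Q\|_F^2\le d$. Monotonicity in the ridge parameter gives, for every $\lambda>0$,
$$\operatorname{tr}R(R^*R+\lambda I)^{-1}R^*\le d\quad\Longrightarrow\quad QQ^*\succeq R(R^*R+\lambda I)^{-1}R^*. \tag{5}$$

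> **Algorithm 1**
>
> **Input:** $\Phi,Y,s,\epsilon,j$. **Output:** $W$.
>
> **Initialize:** $T=\emptyset$ and counters $b_1=\dots=b_N=0$.
>
> **Repeat:**
> 1. Set $W_{(T)}=\Phi_T^\dagger Y$, $W_{(T^c)}=0$ and $Q=\operatorname{orth}_d(Y-\Phi W)$.
> 2. For $i\notin T$ set $z_i=\|Q^*\phi_i\|_2-\|Q\|_F$ and $w_i=(z_i-\sqrt{2\Lambda})_+^2$.
> 3. If some $z_i>\sqrt{6\log N}$, add all such $i$ to $T$.
> 4. Otherwise, if $\sum_{i\notin T}w_i>\Theta$, replace $b_i$ by $b_i+tw_i$ for all $i\notin T$, with the least $t$ that brings one of these counters to $1$. Add to $T$ the indices whose counters reach $1$.
> 5. Otherwise stop.

Step 1 uses the feedback of [1], which equals least squares on $T$. Orthogonalizing the residual is due to Davies and Eldar [9]. The ridge, familiar from ridge leverage scores [17], caps the effective number of snapshots without requiring a spectral gap. Step 3 is stagewise thresholding as in [18].

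Step 4 takes the place of the prescribed growth function of [1]. It acts when no single index is significant but the indices together are. The counters follow the primal–dual rule of Bar-Yehuda and Even [19]. This step is what gives $\log(eN/s)$ rather than $\log N$ in (3).

An iteration costs a least squares solve, a singular value decomposition, a scalar equation for $\mu$ and a matrix product. The noise level is not an input.

### C. Convergence analysis

We use four standard facts, in which $G$ is a standard Gaussian matrix.

* **(F1)** [21] If $\psi$ is $a$-Lipschitz, then $\mathbb P(\psi(G)>\mathbb E\psi+at)\le e^{-t^2/2}$. If $\psi$ is locally Lipschitz, then $\operatorname{Var}\psi\le\mathbb E\|\nabla\psi\|_F^2$. The distance from $G$ to a closed set of probability at least $1/2$ exceeds $t$ with probability at most $e^{-t^2/2}$.
* **(F2)** [22], [23] If $G$ is $m\times n$ with $n\le m$, its singular values lie within $\sqrt n+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$. If $m\ge n+2$, then $\mathbb E\|G^\dagger\|_F^2=n/(m-n-1)$. In all dimensions, $\mathbb E\|BGB'\|_2\le\|B\|_2\|B'\|_F+\|B\|_F\|B'\|_2$.
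* **(F3)** [24] The empirical second moment $\widehat\Sigma$ of $m$ independent $N(0,\Sigma)$ vectors satisfies $\mathbb E\|\widehat\Sigma-\Sigma\|_2\le C\big(\sqrt{\|\Sigma\|_2\operatorname{tr}\Sigma/m}+\operatorname{tr}\Sigma/m\big)$.
* **(F4)** [25] If $U$ is Haar distributed on $SO(M)$, $M\ge3$, and $\psi$ is $a$-Lipschitz, then $\mathbb P(\psi(U)>\mathbb E\psi+at)\le e^{-cMt^2}$.

**Definition 1.** A set $T$ is *admissible* if $|T\setminus S|\le\nu$. For such a set write $A=S\setminus T$, $n=|A|$ and $m=M-|T|$.

There are at most $(eN/\nu)^\nu\le e^{2\gamma s}$ choices of $T\setminus S$, because
$$\nu\log\frac{eN}{\nu}=\frac{\gamma^2s}{\Lambda}\Big(\Lambda+\log\Lambda+2\log\frac1\gamma\Big)\le2\gamma s .$$
Hence there are at most $2^se^{2\gamma s}\le e^s$ admissible sets. By (4), each satisfies
$$m-n\ge M-s-\nu\ge\epsilon M/2,\qquad d\le\gamma^3M\le\gamma^2m. \tag{6}$$

**Definition 2.** For $Z\in\mathbb R^{n\times L}$, $F\in\mathbb R^{m\times L}$ and $\lambda>0$, let
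$$H=mZ^*Z+F^*F,\qquad D=\operatorname{tr}H(H+\lambda I)^{-1},\qquad \ell=\operatorname{tr}mZ^*Z(H+\lambda I)^{-1}.$$

Below, $Z$ will consist of the rows not yet found. Then $D$ is the effective dimension of the residual, and $\ell$ is the part of it due to those rows. We first show that few wrong indices are selected.

**Lemma 3.** With probability at least $1-1/N-e^{-s}$, every set visited by Algorithm 1 is admissible.

*Proof.* If $Q$ is independent of $\phi_i$, then (F1) gives
$$\mathbb P(z_i>t)\le e^{-t^2/2}. \tag{7}$$

For Step 3 we use a coupling in the manner of [20]. Fix $i\notin S$, and run the algorithm with index $i$ ignored and with $\Theta$ replaced by $0$. This auxiliary run is independent of $\phi_i$ and visits at most $N$ sets. Until the actual run selects $i$ or stops, the two runs have the same sets and the same counters $b_{i'}$ for $i'\ne i$. By (7), Step 3 selects $i$ with probability at most $N\cdot N^{-3}$. So with probability at least $1-1/N$, Step 3 selects only elements of $S$.

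For Step 4, fix an admissible $T$. The matrix $Q$ depends only on $\Phi_{S\cup T}$. For $i\notin S\cup T$, (7) gives
$$\mathbb Ew_i\le\int_0^\infty2t\,e^{-(t+\sqrt{2\Lambda})^2/2}\,dt\le2e^{-\Lambda}\le s/N .$$
The quantity $(\sum_{i\notin S\cup T}w_i)^{1/2}$ is a 1-Lipschitz function of these columns, with conditional mean at most $\sqrt s$. It exceeds $3\sqrt s$ with probability at most $e^{-2s}$. Hence, with probability at least $1-e^{-s}$,
$$\sum_{i\notin S\cup T}w_i\le9s\quad\text{for every admissible }T .$$

Assume both events. If Step 4 is executed at an admissible $T$, then $\sum_{i\in A}w_i>\Theta-9s\ge9s^2/\nu$. The step therefore preserves the inequality
$$\sum_{i\notin S}b_i\le\frac\nu s\sum_{i\in S}b_i .$$
The right side is at most $\nu$, and each $i\in T\setminus S$ has $b_i=1$. So the next set is admissible, and the lemma follows by induction. ∎

The next lemma is the main estimate. A set of $n$ unrelated columns has total squared score about $nD$, and the lemma shows that the missing columns gain an additional $m\ell$. Its failure probability is small enough for a union bound over all admissible sets, although $R^*R$ need not be close to its mean at that level of probability.

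**Lemma 4.** Let $G$ be $m\times n$ standard Gaussian with $1\le n\le m$. Fix $Z,F,\lambda$ with $\max\{D,1\}\le\gamma^2m$, and put
$$R=GZ+F,\qquad \Pi=R(R^*R+\lambda I)^{-1}R^* .$$
For every $u\ge1$, with probability at least $1-e^{-u}$,
$$\sqrt{\operatorname{tr}\Pi}\le(1+C\gamma)\sqrt D+C\sqrt{u/m}, \tag{8}$$
$$\|\Pi^{1/2}G\|_F\ge(1-C\gamma)\sqrt{nD+m\ell}-C\sqrt u . \tag{9}$$

*Proof.* Let $\bar Z=Z(H+\lambda I)^{-1/2}$, $\bar F=F(H+\lambda I)^{-1/2}$ and $J=\lambda(H+\lambda I)^{-1}$. Then
$$m\bar Z^*\bar Z+\bar F^*\bar F+J=I,\qquad m\|\bar Z\|_F^2=\ell,\qquad\|\bar F\|_F^2=D-\ell .$$
In particular $\|\bar Z\|_2\le m^{-1/2}$ and $\|\bar F\|_2\le1$. Put
$$V=G\bar Z+\bar F,\qquad B=\begin{pmatrix}V\\J^{1/2}\end{pmatrix},\qquad \iota=\begin{pmatrix}I_m\\0\end{pmatrix}.$$
The matrix $B$ always has rank $L$. If $P$ is the orthogonal projection onto its range, then
$$\Pi=V(B^*B)^{-1}V^*=\iota^*P\iota .$$

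Call $G$ *typical* if it satisfies the following four conditions.

1. $\|B^*B-I\|_2\le C\gamma$.
2. $\|G\|_2\le3\sqrt m$.
3. $\|V\|_F\le\sqrt D+C/\sqrt m$.
4. $\|V^*G\|_F\ge\sqrt{nD+m\ell}-C$.

For a suitable $C$, each condition holds with probability at least $0.9$. For the first, write
$$B^*B-I=\bar Z^*(G^*G-mI)\bar Z+\bar F^*G\bar Z+\bar Z^*G^*\bar F .$$
By (F3) with $\Sigma=m\bar Z^*\bar Z$, the first term has expected norm at most $C\gamma$. By (F2), each of the others has expected norm at most $2\sqrt{D/m}\le2\gamma$. Markov's inequality now applies. The second condition follows from (F2). The third follows from (F1), since $\|V\|_F$ is $m^{-1/2}$-Lipschitz with second moment $D$.

For the fourth condition, use $\mathbb E(G^*G)^2=m(m+n+1)I$ and the vanishing of odd moments:
$$\mathbb E\|V^*G\|_F^2=(m+n+1)\ell+n(D-\ell)\ge nD+m\ell .$$
The gradient of $G\mapsto\|V^*G\|_F$ has norm at most
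$$\|V\|_2+\|\bar Z\|_2\|G\|_2\le1+2\|G\|_2/\sqrt m .$$
By (F1) and (F2) its variance is at most $C$, and Chebyshev's inequality gives the condition.

The typical matrices thus form a closed set of probability at least $1/2$. By (F1), with probability at least $1-e^{-u}$ there is a typical $G_0$ with $\|G-G_0\|_F\le\sqrt{2u}$. Let $V_0,B_0,P_0$ correspond to $G_0$. Then $\|B-B_0\|_F\le\sqrt{2u/m}$ and $\|B_0^\dagger\|_2\le2$. Since $P$ and $P_0$ have equal rank,
$$\|P-P_0\|_F=\sqrt2\,\|(I-P)P_0\|_F=\sqrt2\,\|(I-P)(B_0-B)B_0^\dagger\|_F\le4\sqrt{u/m}.$$
This step uses the conditioning of $B_0$ only, not that of $B$. It follows that
$$\sqrt{\operatorname{tr}\Pi}=\|P\iota\|_F\le\|P_0\iota\|_F+4\sqrt{u/m}\le(1+C\gamma)\|V_0\|_F+4\sqrt{u/m},$$
which gives (8). Similarly,
$$\begin{aligned}\|\Pi^{1/2}G\|_F=\|P\iota G\|_F&\ge\|P_0\iota G_0\|_F-\|P-P_0\|_F\|G_0\|_2-\|G-G_0\|_F\\&\ge(1-C\gamma)\|V_0^*G_0\|_F-14\sqrt u,\end{aligned}$$
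which gives (9). ∎

To apply Lemma 4, take an admissible $T$ with $A\ne\emptyset$. Let $O\in\mathbb R^{M\times m}$ be an orthonormal basis of the orthogonal complement of the range of $\Phi_T$, chosen as a function of $\Phi_T$. The residual at $T$ is $O(GZ+F)$, where
$$G=O^*\Phi_A,\qquad Z=X_{(A)},\qquad F=O^*E .$$
Given $\Phi_T$, the matrix $G$ is standard Gaussian and $Z,F$ are fixed.

Let $d_0=(1-C_1\gamma)d$, with $C_1$ an absolute constant chosen in the next proof. If $\operatorname{rank}H>d_0$, choose $\lambda$ so that $D=d_0$. Otherwise let $\lambda$ be the least positive eigenvalue of $H$, so that $D\ge\frac12\operatorname{rank}H$. In both cases $\lambda$ depends on $\Phi$ only through $\Phi_T$, and
$$D\le d_0,\qquad\lambda\le\operatorname{tr}H. \tag{10}$$

**Lemma 5.** With probability at least $1-e^{-\gamma s}$, the following holds. If Algorithm 1 stops at an admissible $T$ with $A\neq\emptyset$, then
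$$m\ell\le C\big(\gamma s+n(d+\log N)\big), \tag{11}$$
and, if $\operatorname{rank}H>d_0$, also
$$m\ell\le C\gamma sd. \tag{12}$$

*Proof.* By (6) and (10), Lemma 4 applies to each admissible $T$ with $n\ge1$. Use it with
$$u=\log\binom sn+n+3\gamma s\le\min\{2s,\ n\log(eN)+3\gamma s\}.$$
At most $\binom sne^{2\gamma s}$ admissible sets have a given value of $n$. The total failure probability is therefore at most $\sum_{n\ge1}e^{-n-\gamma s}\le e^{-\gamma s}$.

We have $\sqrt{u/m}\le2/\sqrt\epsilon\le\gamma\sqrt d$. For a large enough absolute constant $C_1$, (8) then gives $\operatorname{tr}\Pi\le d$. By (5) and (9),
$$\rho:=\Big(\sum_{i\in A}\|Q^*\phi_i\|_2^2\Big)^{1/2}\ge(1-C\gamma)\sqrt{nD+m\ell}-C\sqrt u . \tag{13}$$

Step 3 does not apply at $T$, so $\rho\le\sqrt n(\sqrt d+\sqrt{6\log N})$. Together with (13), this proves (11).

Step 4 does not apply either. Since $\|Q^*\phi_i\|_2\le\sqrt d+\sqrt{2\Lambda}+\sqrt{w_i}$, and since $\Lambda\le\gamma^4d$ and $\Theta\le18\gamma^2sd$,
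$$\rho\le\sqrt{nd}+\sqrt{2n\Lambda}+\sqrt\Theta\le\sqrt{nd}+C\gamma\sqrt{sd}.$$
Also $\sqrt u\le\gamma\sqrt{sd}$. If $D=d_0$, then (13) yields
$$\sqrt{nd_0+m\ell}\le\sqrt{nd}+C\gamma\sqrt{sd}.$$
Squaring and using $n\le s$ proves (12). ∎

**Lemma 6.** In the situation of Lemma 5,
$$\|X_{(A)}\|_{F,2d}\le\frac{\epsilon^3}{48}\,\kappa\,\|E\|_{F,j}. \tag{14}$$
If $n\le n_0:=\gamma s/(d+\log N)$, then also
$$\|X_{(A)}\|_{F}\le\frac{\epsilon^3}{48}\,\kappa\,\|E\|_{F}. \tag{15}$$

*Proof.* By (6) and the choice of $\gamma$,
$$C\gamma s/m^2\le C\gamma\epsilon^{-2}\kappa^2\le(\epsilon^3\kappa/48)^2. \tag{16}$$

If $\operatorname{rank}H\le d_0$, then $\operatorname{rank}Z\le d_0$ and the left side of (14) is zero. Otherwise $D=d_0$. Let $\Omega$ be the spectral projection of $H$ for the interval $[0,\lambda]$. Each eigenvalue above $\lambda$ contributes at least $1/2$ to $D$, so $I-\Omega$ has rank at most $2d$. Since $(H+\lambda I)^{-1}\succeq\Omega/(2\lambda)$,
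$$m\|Z\|_{F,2d}^2\le m\|Z\Omega\|_F^2\le2\lambda\ell .$$
To bound $\lambda$, note that
$$d_0-\ell=\operatorname{tr}F^*F(H+\lambda I)^{-1}\le\operatorname{tr}F^*F(F^*F+\lambda I)^{-1}\le j+\|E\|_{F,j}^2/\lambda .$$
By (12), $\ell\le C\gamma d/\epsilon$, so $d_0-\ell-j\ge d/2$. Thus $\lambda\le2\|E\|_{F,j}^2/d$. Using (12) again,
$$\|Z\|_{F,2d}^2\le\frac{C\gamma s}{m^{2}}\|E\|_{F,j}^2,$$
and (16) gives (14).

Now let $n\le n_0$. Then (11) gives $\ell\le C\gamma s/m\le1/4$. By (10), $\|H+\lambda I\|_2\le2\operatorname{tr}H$, and therefore
$$m\|Z\|_F^2\le2\ell\operatorname{tr}H\le2\ell\big(m\|Z\|_F^2+\|E\|_F^2\big).$$
Hence $\|Z\|_F^2\le4\ell\|E\|_F^2/m$, and (16) gives (15). ∎

It remains to show that least squares on a data-dependent set amplifies the noise by little more than the oracle does.

**Lemma 7.** Let $E'$ be fixed, with $\|E'\|_F\le\eta$ and $\|E'\|_2\le\gamma\eta$. With probability at least $1-4e^{-\gamma s}$, for every admissible $T$ the singular values of $\Phi_{S\cup T}$ lie in $[\epsilon\sqrt M/8,\,3\sqrt M]$, and
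$$\|\Phi_T^\dagger E'\|_F\le(1+\epsilon/2)\,\kappa\,\eta .$$

*Proof.* There are at most $e^{2\gamma s}$ sets $S\cup T$, each of size at most $s+\nu\le(1-\epsilon/2)M$. Fact (F2) with $t=\sqrt{6\gamma s}$ gives the singular value bounds, except with probability $2e^{-\gamma s}$.

Put $a=\epsilon\sqrt M/8$. By Mirsky's inequality, $(\sum_i\max\{\sigma_i,a\}^{-2})^{1/2}$ is an $a^{-2}$-Lipschitz function of a matrix with singular values $\sigma_i$. It never exceeds the Frobenius norm of the pseudoinverse when the columns are independent, and it equals that norm on the preceding event. So by interlacing, (F1) and (F2), except with further probability $e^{-\gamma s}$, all admissible $T$ satisfy
$$\|\Phi_T^\dagger\|_F\le\|\Phi_{S\cup T}^\dagger\|_F\le\sqrt{\frac{s+\nu}{M-s-\nu-1}}+\frac{\sqrt{6\gamma s}}{a^2}\le\Big(1+\frac\epsilon4\Big)\sqrt{\frac s{M-s}} .$$

For fixed $T$, the law of $\Phi_T$ is unchanged when it is multiplied on the left by an independent Haar rotation $U$. The function $U\mapsto\|\Phi_T^\dagger U^*E'\|_F$ has second moment $\|\Phi_T^\dagger\|_F^2\|E'\|_F^2/M$ and Lipschitz constant at most $\|\Phi_T^\dagger\|_2\|E'\|_2$. By (F4), except with probability $e^{-2s}$,
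$$\|\Phi_T^\dagger E'\|_F\le\frac{\|\Phi_T^\dagger\|_F\,\eta}{\sqrt M}+C\sqrt{\frac sM}\,\|\Phi_T^\dagger\|_2\,\gamma\eta .$$
Take a union bound over the at most $e^s$ admissible sets. The first term is at most $(1+\epsilon/4)\kappa\eta$. Since $\|\Phi_T^\dagger\|_2\le1/a$, the second is at most $C\gamma\epsilon^{-1}\kappa\eta\le\epsilon\kappa\eta/4$. ∎

**Theorem 8.** Assume (4). Fix any $X\in\mathbb R^{N\times L}$ with at most $s$ nonzero rows and any $E\in\mathbb R^{M\times L}$, and let $\Phi$ have independent $N(0,1)$ entries. With probability at least $1-1/N-6e^{-\gamma s}$, Algorithm 1 stops within $2s+1$ iterations, selects at most $\gamma^2s$ indices outside $S$, and returns $W$ with
$$\|W-X\|_{F,q}\le(1+\epsilon)\sqrt{\frac{s}{M(M-s)}}\;\|E\|_{F,j},\qquad q=4\gamma^{-4}j .$$

*Proof.* Let $E'$ be $E$ minus its best approximation of rank $j+\gamma^{-2}$. With $\eta=\|E\|_{F,j}$ we have $\|E'\|_F\le\eta$ and $\|E'\|_2\le\gamma\eta$. Assume the events of Lemmas 3, 5 and 7. Every iteration but the last enlarges $T$, so Lemma 3 gives the first two assertions.

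At the final $T$, the rows of $W-X$ outside $T\cup A$ vanish. The remaining rows are
$$\begin{pmatrix}\Phi_T^\dagger E\\0\end{pmatrix}+\Gamma X_{(A)},\qquad\Gamma=\begin{pmatrix}\Phi_T^\dagger\Phi_A\\-I\end{pmatrix}, \tag{17}$$
where the second term is absent if $A=\emptyset$. Since $(\Phi_T\ \ \Phi_A)\,\Gamma=-OO^*\Phi_A$, Lemma 7 gives $\|\Gamma\|_2\le24/\epsilon$. The matrix $E-E'$ has rank at most $2d$. By Lemma 7 and (14),
$$\|W-X\|_{F,4d}\le\|\Phi_T^\dagger E'\|_F+\frac{24}\epsilon\|X_{(A)}\|_{F,2d}\le\Big(1+\frac\epsilon2+\frac{\epsilon^2}2\Big)\kappa\eta\le(1+\epsilon)\kappa\eta .\qquad∎$$

Taking $j=\lceil\Lambda\rceil$ gives (3). Because only $\|E\|_{F,j}$ appears, the theorem also tolerates interference of rank $j$ and unlimited power, provided it is independent of $\Phi$.

**Remark 9.** The theorem cannot hold for all $X$ simultaneously. If $M<2s\le N$, any $2s$ columns of $\Phi$ have a kernel of dimension at least $2s-M$. For $L\ge2s-M$, this gives two $s$-row-sparse matrices with the same data whose difference has rank at least $2s-M$. A uniform bound would therefore need $q\ge s-M/2$.

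## III. Full recovery and a lower bound

In Sections III-A and III-B we take $j=\lceil\Lambda\rceil$. Then $q\le C_\epsilon\log(eN/s)$ and $n_0\ge s/(C_\epsilon\log N)$.

### A. Removing the low-rank term

By (15), the missed rows can matter only if there are many of them. By (14), they must then be nearly of low rank. Excluding such sets gives a bound in the full norm.

**Theorem 10.** In the setting of Theorem 8, suppose that $\|E\|_2\le\gamma\|E\|_F$. Suppose also that every $A\subseteq S$ with $|A|>n_0$ satisfies
$$\|X_{(A)}\|_{F,q}>\epsilon\min\{\|X_{(A)}\|_F,\ \kappa\|E\|_F\}. \tag{18}$$
Then, with probability at least $1-1/N-6e^{-\gamma s}$,
$$\|W-X\|_F\le(1+\epsilon)\,\kappa\,\|E\|_F. \tag{19}$$

*Proof.* Use Lemma 7 with $E'=E$ and $\eta=\|E\|_F$, and let $A$ be the final set of missed rows. We claim that $\|X_{(A)}\|_F\le\epsilon^2\kappa\|E\|_F/48$. For $|A|\le n_0$ this follows from (15). For $|A|>n_0$, (14) and (18) give
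$$\min\{\|X_{(A)}\|_F,\ \kappa\|E\|_F\}<\epsilon^2\kappa\|E\|_F/48,$$
so the minimum is attained by its first entry, and the claim holds again. Now (17) and $\|\Gamma\|_2\le24/\epsilon$ give (19). ∎

The condition on $E$ holds with high probability for white Gaussian noise once $L\ge C_\epsilon$. Without noise, only the ranks of the row subsets matter.

**Corollary 11.** In the setting of Theorem 8, let $E=0$. Suppose that every nonempty $A\subseteq S$ satisfies
$$\operatorname{rank}X_{(A)}\ge\min\Big\{q,\ \frac{C_\epsilon|A|\log N}{M}\Big\}, \tag{20}$$
with $C_\epsilon$ sufficiently large. Then $W=X$ with probability at least $1-1/N-6e^{-\gamma s}$.

*Proof.* Suppose that the final $A$ is nonempty, and let $r=\operatorname{rank}X_{(A)}=\operatorname{rank}H$. Here $\ell=D$. If $r>d_0$, then (12) reads $md_0\le C\gamma sd$, contrary to (6). So $r\le d_0<q$ and $\ell\ge r/2$. By (6) and (11),
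$$\epsilon Mr/4\le C\gamma s+Cn(d+\log N).$$
Since $C\gamma s\le\epsilon Mr/8$ and $d=O_\epsilon(\log N)$, this contradicts (20). Hence $S\subseteq T$, and (17) gives $W=X$. ∎

Condition (20) holds in each of the following cases.

* Every set of at most $q$ nonzero rows is linearly independent, and $M\ge C_\epsilon\log N$. For generic rows and $s$ proportional to $N$, a bounded number of snapshots therefore allows nearly twice the sparsity in (2).
* The nonzero rows can be partitioned into $a$ linearly independent sets, and $M\ge C_\epsilon a\log N$. The logarithmic factor then multiplies $a$ rather than $s$.

A minimum over row subsets also governs the information-theoretic limit found by Jin and Rao [16], who use an exhaustive decoder.

### B. Temporally correlated sources

**Corollary 12.** Assume (4), $\|E\|_2\le\gamma\|E\|_F$ and $n_0\ge100q$. The last condition holds when $s\ge C_\epsilon\log^2N$. Let the rows of $X_{(S)}$ be independent $N(0,\Sigma)$ vectors, independent of $\Phi$, with $\Sigma\ne0$ unknown. Put $k=\lceil100q+150\log N\rceil$, and let $\tau$ be the sum of all but the $k$ largest eigenvalues of $\Sigma$. Suppose that
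$$\text{(i)}\ \ \operatorname{tr}\Sigma\ge2k\|\Sigma\|_2\qquad\text{or}\qquad\text{(ii)}\ \ n_0\tau>\kappa^2\|E\|_F^2 .$$
Then (19) holds with probability at least $1-2/N-6e^{-\gamma s}$.

*Proof.* In both cases $\tau>0$. Obtain $\Sigma'$ from $\Sigma$ by capping the eigenvalues at $\tau/k$. Then $t:=\operatorname{tr}\Sigma'\ge\tau$, because either the first $k$ eigenvalues all reach the cap or the later ones are unchanged. Also $\|\Sigma'\|_2\le t/k$. Multiplying $X$ on the right by a contraction gives a matrix $X'$ whose rows in $S$ are $N(0,\Sigma')$.

Let $A\subseteq S$ with $|A|=n>n_0$. By (F1) and (F2),
$$\mathbb E\|X'_{(A)}\|_{F,q}\ge\sqrt{nt}-\sqrt{t/k}-\sqrt q\big(\sqrt{nt/k}+\sqrt t\big)\ge0.7\sqrt{nt}.$$
This quantity is a $\sqrt{t/k}$-Lipschitz function of the underlying standard Gaussian matrix. So, except with probability $e^{-nk/50}$,
$$\|X_{(A)}\|_{F,q}\ge\|X'_{(A)}\|_{F,q}\ge\tfrac12\sqrt{n\tau}.$$
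In case (ii) this gives (18). In case (i) we have $\tau\ge\frac12\operatorname{tr}\Sigma$, and $\|X_{(A)}\|_F\le2\sqrt{n\operatorname{tr}\Sigma}$ except with probability $e^{-nk}$. Then (18) follows from $1/(4\sqrt2)>1/6\ge\epsilon$. The total failure probability is at most $\sum_{n\ge1}2N^ne^{-nk/50}\le1/N$, and Theorem 10 applies. ∎

For stationary AR(1) sources, $\Sigma_{ab}=\beta^{|a-b|}$ with $0\le\beta<1$. Case (i) holds at every noise level once $L\ge2k(1+\beta)/(1-\beta)$. Case (ii) holds for every $L>k$ and every $\beta$ when the noise is small enough.

### C. The exceptional rank is necessary

The lower bound uses the standard packing argument with Fano's inequality [26]. The packing is chosen to stay separated after any change of low rank.

**Theorem 13.** Let $1\le q\le s/8$, $L=8q$ and $b=\lfloor N/s\rfloor\ge16$. Let $\Phi$ and $E$ have independent $N(0,1)$ entries. For every estimator $\widehat X(\Phi,Y)$ there is an $s$-row-sparse $X$ such that, with probability at least $1/2$,
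$$\|\widehat X-X\|_{F,q}^2\ge\frac{s\log b}{128\,M}.$$

*Proof.* Let $k=\lfloor s/L\rfloor$ and $s'=kL\ge s/2$. A greedy choice gives a code $\mathcal C\subseteq\{1,\dots,b\}^{s'}$ with minimum distance at least $s'/2$ and
$$|\mathcal C|\ge\frac{b^{s'}}{2^{s'}b^{s'/2}}\ge b^{s'/4}.$$
Take $s'$ disjoint groups of $b$ rows, and set $a^2=(\log b)/(8M)$. For $v\in\mathcal C$, let $X_v$ have the entry $a$ in row $v_i$ of group $i$ and column $\lceil i/k\rceil$, for each $i$, and zeros elsewhere.

For $v\ne v'$, the columns of $X_v-X_{v'}$ have disjoint supports and squared norms at most $2ka^2$. These squared norms sum to at least $s'a^2$. Therefore
$$\|X_v-X_{v'}\|_{F,2q}^2\ge s'a^2-4qka^2=s'a^2/2 .$$
An estimate with $\|\widehat X-X_v\|_{F,q}^2<s'a^2/8$ thus determines $v$.

The Kullback–Leibler divergence of the law of $(\Phi,Y)$ under $X_v$ from its law under $X=0$ is $Ms'a^2/2\le\frac14\log|\mathcal C|$. By Fano's inequality, a uniformly random $v$ is misidentified with probability at least $3/4-\log2/\log|\mathcal C|\ge1/2$. Finally, $s'a^2/8\ge s(\log b)/(128M)$. ∎

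In this example $\kappa^2\,\mathbb E\|E\|_F^2=8qs/(M-s)$. Let $M\ge(1+\epsilon)s$, $N\ge16s$ and $1\le q\le s/8$. Suppose that some estimator, efficient or not, satisfies
$$\|\widehat X-X\|_{F,q}\le K\kappa\|E\|_F$$
with probability at least $3/4$, for all $L$, every fixed $s$-row-sparse $X$ and every fixed $E$. Gaussian noise has $\|E\|_F^2\le8ML$ with probability at least $7/8$, so Theorem 13 forces
$$q\ge c\,\epsilon\,K^{-2}\log(N/s).$$
For fixed $\epsilon$, the rank in (3) is therefore of optimal order in this range.
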